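\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Minimax Rates for Low-Rank Meta-analysis\\ of Small Studies under Arbitrary Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-analysis aims to learn from many studies what none of them can show alone. Low-rank meta-analysis models the regression or treatment effect functions of the studies as convex combinations of $K$ latent basis functions, but its theory requires every study to be accurate on the whole covariate space. We determine what can be learned without this requirement. Let $m$ studies have $n$ participants each, with arbitrary study-specific covariate distributions and arbitrary bounded noise, and let the bases belong to a class of log-cardinality $H$. For every fixed $K\ge2$, the minimax risk of recovering the affine hull of the bases, in the worst case over the class, has order
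\[
\min\Big\{1,\ \frac{H}{mn}+\frac1n\Big(\frac Hm\Big)^{1/(4K-2)}\Big\}
\]
if $n\ge 2K-1$, and has constant order otherwise. The estimator needs no overlap, purity or eigenvalue condition. Its analysis rests on the sharp fractional Helly theorem. We then bound the minimax risk of combining the source studies with outcome data from a target site. These bounds match up to a logarithm, except in one regime where the exponent of $H/m$ is located between $1/(4K-2)$ and $1/(2K-2)$. For non-degenerate linear models, we also give a closed-form, root-$m$ consistent estimator that uses one differentially private summary per study.
\end{abstract}

\begin{center}
Keywords: covariate shift; evidence synthesis; fractional Helly theorem;\\ incidental parameters; representation learning
\end{center}

\section{Introduction}

Multi-site evidence often comes from many small studies, each recruiting from its own population. No single study can estimate a regression function or a conditional average treatment effect (CATE) function well. Pooling is also hazardous, because the function and the population change together from one site to the next.

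\citet{shi} proposed a structural model for such heterogeneity, under which every study's function is a convex combination of $K$ shared basis functions. Their method, \textsc{MetaHunt}, applies vertex hunting to the study-specific estimates. Its guarantee requires each estimate to be consistent uniformly over the covariate space, the number of studies to grow more slowly than a power of the study size, and some studies to be nearly pure. The bases are thus shown to be learnable only when every study has already learned its own function. The authors also leave open how outcome data from the target site should be optimally combined with the sources.

In this paper, we ask how much the low-rank structure can deliver when the studies are small and their populations are unrestricted. Our main result is the minimax rate for recovering the affine hull of the bases, simultaneously in the number of studies $m$, the study size $n$, and the complexity $H$ of the basis class. The rate has two terms. The first, $H/(mn)$, is the usual rate for a single study of all $mn$ participants. The second, $n^{-1}(H/m)^{1/(4K-2)}$, is the cost of heterogeneity. It tends to zero with $n$ fixed, so adding studies removes the error of order $1/n$ that comes from fitting separate weights in each one. It does so slowly, however. Even with two basis functions, no method improves on $m^{-1/6}$ in the worst case.

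We next turn to prediction with target-site data. We treat part of the target sample as one more study, and use the rest to fit the target's weights. A separate lower bound shows that an exponent of order $1/K$ is unavoidable for every predictor, including those that never estimate the bases. Lastly, we show that the slow rate is a worst-case phenomenon. In a non-degenerate linear model, one eigenvector computation recovers the hull at the root-$m$ rate from differentially private summaries.

\paragraph{Related Literature}
~\\
The guarantees of \citet{shi} build on the analysis of successive projection by \citet{jin}. Our model is also a model of multi-task learning with a shared representation. There, distribution-free bounds for pooled empirical risk minimization contain a term that vanishes only as $n$ grows \citep{baxter,maurer}, which reflects the incidental parameter problem of \citet{neyman}. Sharper results are known under conditions on the covariate distributions or on the spectrum of the task parameters \citep{du,trip,duchi,even,cai}. \citet{niu} allow well-conditioned covariance matrices to vary across tasks, but impose low rank on the covariate--outcome cross-moments instead of on the regression functions. Like \citet{duchi}, they remove the bias due to noise by multiplying statistics computed from different participants, a device that we also use.

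The closest distribution-free work is \citet{ali}. For halfspaces over a $k$-dimensional linear representation, they show that $k+2$ noiseless labels per task and $(1/\epsilon)^{O(k)}$ tasks per input dimension suffice for error $\epsilon$. With noise, their per-task sample size grows as $\epsilon\to0$. Our use of Helly's theorem is in the spirit of their small certificates of non-realizability. To our knowledge, no distribution-free minimax rate was previously known for noisy regression in this model.

Several other ideas are borrowed. Selecting an estimator by minimizing a maximum of pairwise tests follows \citet{baraud}, and our split-sample score is related to universal inference \citep{wasserman}. The number $2K-1$ appears in factor analysis with $K-1$ factors \citep{anderson} and in the identification of $K$-component mixtures from grouped data \citep{teicher,vs}. Our first lower bound starts from the moment-matching construction of the latter papers. The binomial bound in Lemma~\ref{lem:helly} is derived from \citet{kalai}, and a bound of the same form is known in scenario optimization \citep{campi}.

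\section{The Setup and Assumptions}

Study $i\in\{1,\dots,m\}$ is described by a distribution $Q_i$ of a covariate $X\in\X$ and an outcome $Y$. Write $P_i$ for its covariate distribution and $f^{(i)}(x)=\E_{Q_i}(Y\mid X=x)$. The index $i=0$ denotes the target site. Throughout, $K\ge2$, the constant $C$ is universal, and $c_K,C_K$ are positive constants depending only on $K$. Their values may change between occurrences.

\begin{assumption}[Sampling]\label{a:samp}
Given the distributions $Q_i$, all participants are independent, and each source study $i$ has $n$ participants drawn from $Q_i$. The outcome satisfies $|Y|\le1$.
\end{assumption}

For randomized trials with known assignment probabilities bounded away from zero and one, we may take $Y$ to be a rescaled inverse-probability-weighted outcome. Then $f^{(i)}$ is the rescaled CATE. The noise variance in this case depends on the baseline outcomes of the study, so it is important to leave it unrestricted.

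\subsection{Low-rank assumption}

\begin{assumption}[Low-rank heterogeneity]\label{a:rank}
The analyst knows a finite set $\G$ of measurable maps $g=(g_1,\dots,g_K):\X\to[-1,1]^K$ and a number $\eta\ge0$. There exist $g^*\in\G$ and probability vectors $\pi_i\in\R^K$ such that $|f^{(i)}-\pi_i^\top g^*|\le\eta$ holds $P_i$-almost everywhere, for every $i$.
\end{assumption}

With $\eta=0$, this is the convex hull model of \citet{shi}, with the bases drawn from a given class. We let $H$ be any known number with
\begin{equation}\label{eq:H}
H\ \ge\ \max\{1,\ \log|\G|+mn\eta^2\}.
\end{equation}
An infinite class is handled by taking $\G$ to be an $\eta$-net in the supremum norm. For bounded bases in a $D$-dimensional linear space, this gives $H=O\{KD\log(emn)\}$. For a H\"older ball of smoothness $s$ on $[0,1]^p$ and fixed $K$, it gives $H/(mn)=O\{(mn)^{-2s/(2s+p)}\}$.

\begin{assumption}[Random studies]\label{a:iid}
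The distributions $Q_0,Q_1,\dots,Q_m$ are independent draws from an unknown law $\mathcal P$.
\end{assumption}

Nothing else is assumed about $\mathcal P$. The populations $P_i$ may have disjoint supports, and both $P_i$ and the noise may depend on $\pi_i$. We do not use study-level covariates.

\subsection{Loss}

Without a purity condition, the bases themselves are not determined, because a simplex can be enlarged. We therefore estimate their affine hull,
\[
V(g)=\Big\{\sum_{k=1}^K a_kg_k:\ a\in\R^K,\ \sum_{k=1}^Ka_k=1\Big\}.
\]
Once this is known, each study is reduced to $K-1$ unknown numbers. The loss of an affine space $V$ of functions in study $i$ is
\[
L_i(V)=\inf_{v\in V}\int\min\{(f^{(i)}-v)^2,1\}\,dP_i .
\]
If $[v]$ denotes $v$ clipped to $[-1,1]$, then $\inf_{v\in V}\int(f^{(i)}-[v])^2dP_i\le4L_i(V)$.

\section{Estimation through Split-Sample Comparisons}

\subsection{Basis hunting by pairwise tests}

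We test a candidate $g$ by letting a challenger $g'$ use one part of a study to predict the candidate's residuals on the other part. For a set $S$ of participants, write $\langle u,v\rangle_S=\sum_{j\in S}u(X_j)v(X_j)$, with associated seminorm $\|\cdot\|_S$, and use the same notation for the vector of outcomes.

\begin{algorithm}[ht]
\caption{Basis hunting by split-sample comparisons}\label{alg}
\KwIn{The class $\G$ and $\lambda=\min\{1/12,\sqrt{H/(mK)}\}$.}
\textbf{1. Split:} Each site assigns each participant to a set $T$ or a set $S$ by a fair coin.

\textbf{2. Score:} For every ordered pair $(g,g')$, site $i$ computes
\begin{gather}
(\hat u,\hat v)\in\argmin_{u\in V(g'),\ v\in V(g)}\ \|Y-u\|_T^2+\|u-v\|_S^2,\label{eq:ls}\\
\ell_i(g,g')=\lambda\langle Y-\hat v,\hat u-\hat v\rangle_S-\lambda^2\|\hat u-\hat v\|_S^2.\notag
\end{gather}

\textbf{3. Select:} Let $\hat g$ minimize $\max_{g'\in\G}\sum_i\ell_i(g,g')$ over $g\in\G$, breaking ties in a fixed order.

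\KwOut{$\hat V=V(\hat g)$.}
\end{algorithm}

The direction $\hat u-\hat v$ does not depend on the outcomes in $S$, so no challenger gains in expectation against the true bases. The second term of \eqref{eq:ls} keeps this direction stable however ill-conditioned the design is. The score does not depend on which minimizer is chosen.

\subsection{Minimax rate of basis recovery}

\begin{theorem}[Distribution-free upper bound]\label{thm:up}
Under Assumptions~\ref{a:samp} and~\ref{a:rank}, for any fixed $Q_1,\dots,Q_m$ and any $n\ge2K-1$,
\[
\E\,\frac1m\sum_{i=1}^mL_i(\hat V)\ \le\ C\Big\{\frac H{mn}+\frac Kn\Big(\frac Hm\Big)^{1/(4K-2)}\Big\}.
\]
\end{theorem}

The exponent has a geometric explanation. A comparison involves two spaces of dimension $K-1$, and hence $2K-2$ free parameters. By Helly's theorem, a conflict between the two spaces is witnessed by $2K-1$ participants. If the conflict occupies a fraction $\epsilon<1/n$ of the population, a study contains a witness with probability of order $(n\epsilon)^{2K-1}$. This signal must exceed a noise level of order $\sqrt{H/m}$.

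The next theorem shows that no estimator does better. Define
\[
\mathcal R_{\rm basis}=\sup_{\X,\ \G:\,\log|\G|\le H}\ \inf_{\hat V}\ \sup_{\mathcal P}\ \E\,\frac1m\sum_{i=1}^mL_i(\hat V).
\]
The inner supremum is over laws satisfying Assumptions~\ref{a:samp}--\ref{a:iid} with $\eta=0$. The infimum is over all estimators that see all individual-level data and return any affine space of dimension at most $K-1$.

\begin{theorem}[Minimax rate]\label{thm:mm}
Let $m,n,H\ge1$. If $n\ge2K-1$, then, up to factors depending only on $K$,
\[
\mathcal R_{\rm basis}\ \asymp\ \min\Big\{1,\ \frac H{mn}+\frac1n\Big(\frac Hm\Big)^{1/(4K-2)}\Big\}.
\]
If $n\le2K-2$, then $\mathcal R_{\rm basis}\ge c_K$.
\end{theorem}

Thus, for $n\ge2K-1$ and small $\delta$, reducing the risk to $\delta/n$ takes $m\asymp H\delta^{-(4K-2)}$ studies. The lower bound uses a covariate space with $O(KH)$ points. It therefore also applies to $D$-dimensional linear models with $D>K$, where the rate is determined up to the logarithm in $H$.

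\section{Prediction with Target-Site Data}

Suppose now that the target site supplies $n_0\ge1$ participants from $Q_0$. Put $n_*=\min(n,\lfloor n_0/2\rfloor)$. We run Algorithm~\ref{alg} on $m+1$ studies, including the target, with $n_*$ participants from each. We then fit $\{[v]:v\in\hat V\}$ by least squares to the remaining target participants. An alternative is to ignore the sources and fit $\{[v]:v\in V(g),\,g\in\G\}$ to the target sample. We use whichever has the smaller risk bound, a choice that depends only on $(m,n,n_0,K,H)$.

Define $\mathcal R_{\rm pred}$ in the same way as $\mathcal R_{\rm basis}$, with loss $\int(\hat f-f^{(0)})^2dP_0$ and with the infimum taken over all predictors $\hat f$ based on the source and target data. Let
\[
\rho(p)=\min\Big[1,\ \frac{1+H/m}{n_0}+\min\Big\{\frac H{n_0},\ \frac H{mn}+\frac1n\Big(\frac Hm\Big)^{1/p}\Big\}\Big].
\]

\begin{theorem}[Combining source and target data]\label{thm:pred}
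Let $m,n,n_0,H\ge1$.
\begin{itemize}
\item[(a)] If $n\ge2K-1$, then $\mathcal R_{\rm pred}\le C_K\{\rho(4K-2)+\log(en_0)/n_0\}$.
\item[(b)] For every $n$, $\mathcal R_{\rm pred}\ge c_K\,\rho(2K-2)$. If $n\le K-2$, then $\mathcal R_{\rm pred}\ge c_K\min(1,H/n_0)$.
\end{itemize}
\end{theorem}

When $m\le H$ or $n_0\le n$, the two bounds agree up to the logarithm. In the remaining regime, they show that the benefit of additional studies is polynomial, with an exponent of order $1/K$. The last statement says that studies with at most $K-2$ participants can fail to improve the target's rate at all, however many there are.

\section{Extension to Differentially Private Summaries}

Algorithm~\ref{alg} searches over $\G$ and offers no formal privacy guarantee. Both drawbacks can be removed in a non-degenerate linear model. Suppose $f^{(i)}=\beta_i^\top\phi$ with $\beta_i=\sum_k\pi_{ik}\theta_k$, where $\phi:\X\to\R^D$ is known, $\|\phi\|_2\le1$, and $K\le D$. The affine hull of the bases is encoded by the orthogonal projection $\Pi^*$ onto the span of the vectors $(1,\theta_k)\in\R^{D+1}$.

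Each site forms two disjoint groups of $n'=\lfloor n/2\rfloor$ participants. In each group, it averages the $D\times(D+1)$ matrices $\phi(X)(-Y,\phi(X)^\top)$ and adds independent Laplace noise of scale $4D/(n'\alpha)$ to every entry. It releases the two results, $\hat Z_i$ and $\hat Z_i'$.

Let $\wedge^KZ$ denote the matrix of all $K\times K$ minors of $Z$. The analyst computes a unit eigenvector $\hat\Omega\in\wedge^K\R^{D+1}$ for the smallest eigenvalue of the symmetric part of $\sum_i(\wedge^K\hat Z_i)^\top(\wedge^K\hat Z_i')$. The estimator $\hat\Pi$ is the projection onto the top $K$ eigenvectors of the quadratic form $y\mapsto\|y\|^2-\|y\wedge\hat\Omega\|^2$. For fixed $K$, this takes polynomial time.

\begin{theorem}[Private root-$m$ recovery]\label{thm:dp}
Suppose Assumptions~\ref{a:samp} and~\ref{a:iid} hold in this linear model, with $n\ge2K$. Let $\Sigma_i=\int\phi\phi^\top dP_i$, and let $b_i$ be the unit vector in the direction $(1,\beta_i)$. Suppose the $K$th largest eigenvalue $\gamma$ of $\E\{\lambda_{\min}(\Sigma_i)^{2K}b_ib_i^\top\}$ is positive. Then each site's release is $\alpha$-differentially private for its participants, and
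\[
\E\|\hat\Pi-\Pi^*\|_{\rm op}^2\le\frac{C_K}{m\gamma^2}\Big(1+\frac{D^2}{n\alpha}\Big)^{4K}.
\]
\end{theorem}

The study size may be much smaller than $D$, and the unknown matrices $\Sigma_i$ may depend on the weights.

\section{Concluding Remarks}

Low-rank structure makes a collection of small studies informative even when their populations differ arbitrarily. We have found the minimax rate at which the affine hull of the bases can be learned, and have shown how to use that hull at a target site.

The results have limitations. The lower bounds are for the least favorable class of a given size, and their constants depend on $K$. Particular classes, such as H\"older balls, may allow faster rates. Algorithm~\ref{alg} is not computationally efficient in general, and we have not studied either estimator numerically. Finally, Theorem~\ref{thm:pred} does not determine the exact prediction exponent when $m>H$ and $n_0>n$. Closing that gap would decide whether prediction is strictly easier than basis recovery.

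\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:up}}

\subsubsection{Notation and proof strategy}

Put $r=K-1$, $q=2K-1$ and $\psi(t)=\min(t^2,1)$, so that $\psi(s+t)\le2\psi(s)+2\psi(t)$. Fix one study and drop its index. Let $f^*=\pi^\top g^*$. For $g\in\G$, define
\begin{align*}
\Psi(g)&=\min_{u\in V(g^*),\ v\in V(g)}\ \|f^*-u\|_T^2+\|u-v\|_S^2,\\
p(g)&=\frac18\inf_{v\in V(g)}\int\psi(f^*-v)\,dP,\qquad
\Lambda(g)=-\log\Pr\{\Bin(n,p(g))\le2r\}.
\end{align*}
The \emph{design} consists of the covariates and the split $(T,S)$. We show that the score detects $\Psi(g)$, that $\Psi(g)$ is at least $\Lambda(g)$ in the sense of exponential moments, and that $\Lambda(g)$ controls $p(g)$.

\subsubsection{Lemmas}

\begin{lemma}\label{lem:score}
For $0<\lambda\le1/12$ and every $g\in\G$,
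\[
\E\,e^{\ell(g^*,g)}\le e^{n\eta^2},\qquad
\E\big[e^{-\ell(g,g^*)}\mid\text{\rm design}\big]\le\exp\{-\lambda\Psi(g)/2+3\lambda^2r+n\eta^2\}.
\]
\end{lemma}

\begin{lemma}\label{lem:helly}
For every $P$ and every $g\in\G$, we have $\E\,e^{-\Psi(g)}\le e^{-\Lambda(g)}$.
\end{lemma}

\begin{lemma}\label{lem:bin}
If $n\ge q$, then $np(g)\le8\Lambda(g)+4q\Lambda(g)^{1/q}$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:up}}

Lemma~\ref{lem:helly} and Jensen's inequality give $\E e^{-\lambda\Psi_i(g)/2}\le e^{-\lambda\Lambda_i(g)/2}$. Apply Lemma~\ref{lem:score}, independence across studies, Markov's inequality, a union bound and \eqref{eq:H}. With probability at least $1-2e^{-t}$, every $g\in\G$ satisfies
\[
\sum_i\ell_i(g^*,g)\le H+t,\qquad
\sum_i\ell_i(g,g^*)\ge\frac\lambda2\sum_i\Lambda_i(g)-3\lambda^2mr-H-t.
\]
On this event, the definition of $\hat g$ gives $\sum_i\ell_i(\hat g,g^*)\le H+t$. Hence
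\[
\bar\Lambda:=\frac1m\sum_i\Lambda_i(\hat g)\le\frac{4(H+t)}{m\lambda}+6\lambda r.
\]
Write $\bar H=H/m$. Integrating over $t$ and using $H\ge1$, we obtain
\[
\E\bar\Lambda\le12\bar H/\lambda+6\lambda K\le y:=144\bar H+18\sqrt{K\bar H}.
\]
We have $L_i(V(g))\le16p_i(g)+2\eta^2$ and $\eta^2\le\bar H/n$. Lemma~\ref{lem:bin} and concavity therefore give
\[
\E\,\frac1m\sum_iL_i(\hat V)\le\frac Cn\big(\bar H+y+qy^{1/q}\big).
\]
If $\bar H\le K$, then $y\le162K(\bar H/K)^{1/2}\le162K\bar H^{1/(2q)}$, and $y^{1/q}\le(162\sqrt K)^{1/q}\bar H^{1/(2q)}\le C\bar H^{1/(2q)}$. If $\bar H>K$, then $y\le162\bar H$ and $qy^{1/q}\le q+y\le164\bar H$. Since $2q=4K-2$, the theorem follows. \qed

\subsubsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Consider \eqref{eq:ls} with challenger space $U$ and candidate space $V$. Let $U_0,V_0$ be the parallel linear spaces, and let $\Pi$ be the orthogonal projection of $\R^T\times\R^S$ onto
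\[
\{(u'_T,(u'-v')_S):u'\in U_0,\ v'\in V_0\}.
\]
Put $e=(Y-\hat u)_T$ and $h=(\hat u-\hat v)_S$. For any fixed $u_0\in U$ and $v_0\in V$,
\begin{equation}\label{eq:res}
(e,-h)=(I-\Pi)\big((Y-u_0)_T,\ (v_0-u_0)_S\big).
\end{equation}
In particular,
\begin{equation}\label{eq:normal}
\langle h,v'\rangle_S=0\quad(v'\in V_0),\qquad
\langle h,u'\rangle_S=\langle e,u'\rangle_T\quad(u'\in U_0).
\end{equation}
These equations show that the score does not depend on the minimizer. The vector $h$ is an affine function of $Y_T$ with linear part $A=\Pi_{ST}$. Since $A^\top A=\Pi_{TT}-\Pi_{TT}^2$ and $\Pi_{TT}$ has rank at most $r$, we have $\|A\|_{\rm op}\le1/2$ and $\operatorname{rank}A\le r$.

Condition on the design, and write $\xi=Y-f^*=\xi^0+b$, where $\xi^0=Y-f$ and $|b_j|\le\eta$. The coordinates of $\xi^0$ are independent, and Hoeffding's lemma gives $\E e^{\langle a,\xi^0\rangle}\le e^{\|a\|^2/2}$ for fixed $a$. Since $\langle a,b\rangle_S\le\|a\|_S^2/2+|S|\eta^2/2$,
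\begin{equation}\label{eq:sg}
\E\,e^{\langle a,\xi\rangle_S}\le\exp(\|a\|_S^2+|S|\eta^2/2).
\end{equation}
If $V=V(g^*)$, then $f^*-\hat v\in V_0$, so $\ell=\lambda\langle\xi,h\rangle_S-\lambda^2\|h\|^2$. Applying \eqref{eq:sg} conditionally on $Y_T$ proves the first claim.

Now let $U=V(g^*)$ and $V=V(g)$. Define $\bar u,\bar v,\bar e,\bar h$ as above with $Y$ replaced by $f^*$. Then $\Psi=\|\bar e\|^2+\|\bar h\|^2$ and $h=\bar h+A\xi_T$. Using \eqref{eq:normal} with $u'=f^*-\bar u$, and then \eqref{eq:res}, we get
\[
\langle f^*-\bar v,h\rangle_S=\langle\bar e,e\rangle_T+\langle\bar h,h\rangle_S=\Psi+\langle\bar e,\xi\rangle_T.
\]
Since $\hat v-\bar v\in V_0$, it follows that
\[
-\ell=-\lambda\Psi-\lambda\langle\bar e,\xi\rangle_T-\lambda\langle h,\xi\rangle_S+\lambda^2\|h\|^2.
\]
Integrate out $\xi_S$ by \eqref{eq:sg}. Then use $\|h\|^2\le3\|\bar h\|^2+3\|A\xi^0_T\|^2+3n\eta^2/4$ and $-\lambda\langle\bar e,b\rangle_T\le\lambda^2\|\bar e\|^2/2+|T|\eta^2/2$. This gives
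\[
\E e^{-\ell}\le\exp\big(-\lambda\Psi+6\lambda^2\|\bar h\|^2+\tfrac12\lambda^2\|\bar e\|^2+n\eta^2\big)\,
\E\exp\big(-\lambda\langle\bar e,\xi^0\rangle_T+6\lambda^2\|A\xi^0_T\|^2\big).
\]
For an independent standard Gaussian vector $G$,
\[
\E e^{12\lambda^2\|A\xi^0_T\|^2}=\E e^{\sqrt{24}\lambda\langle G,A\xi_T^0\rangle}
\le\E e^{12\lambda^2\|A^\top G\|^2}\le(1-6\lambda^2)^{-r/2}\le e^{6\lambda^2r}.
\]
By the Cauchy--Schwarz inequality, the last expectation in the bound for $\E e^{-\ell}$ is thus at most $\exp(\lambda^2\|\bar e\|^2+3\lambda^2r)$. The second claim follows because $6\lambda^2\le\lambda/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Parametrize $(u,v)\in V(g^*)\times V(g)$ affinely by $w\in\R^{2r}$. Let $R_j(w)$ equal $(f^*-u)(X_j)$ for $j\in T$ and $(u-v)(X_j)$ for $j\in S$. Draw independent thresholds $t_j$ with $\Pr(t_j\ge s)=e^{-s^2}$ for $s\ge0$. The sets $C_j=\{w:|R_j(w)|\le t_j\}$ are independent and identically distributed convex sets.

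Given the design, a minimizer in the definition of $\Psi$ lies in every $C_j$ with probability $e^{-\Psi}$. Therefore,
\[
\E e^{-\Psi}\le\Pr(C_1\cap\dots\cap C_n\ne\emptyset).
\]
On the other hand, $1-e^{-t^2}\ge\psi(t)/2$, so every fixed $w$ satisfies
\[
\Pr(w\notin C_j)\ge\frac14\int\{\psi(f^*-u)+\psi(u-v)\}\,dP\ge p(g).
\]

We use the following theorem of \citet{kalai}. \emph{If no $d+s+1$ of $N$ convex sets in $\R^d$ have a common point, where $0\le s\le N$, then at most $\sum_{j=0}^d\binom{N-s}j\binom s{n-j}$ subfamilies of size $n$ have a common point.}

We may assume $p(g)>0$. Fix $0<p'<p(g)$, extend $C_1,C_2,\dots$ to an infinite independent sequence, and put $s=\lceil(1-p')N\rceil$. As $w$ varies, the sets $\{(a,b,t):|a^\top w-b|\le t\}$ are intersections of two half-spaces, so they form a VC class. By the uniform law of large numbers, almost surely for all large $N$, no point lies in more than $s$ of $C_1,\dots,C_N$. The fraction of subfamilies of size $n$ with a common point is then at most
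\[
\binom Nn^{-1}\sum_{j=0}^{2r}\binom{N-s}j\binom s{n-j}\ \longrightarrow\ \Pr\{\Bin(n,p')\le2r\}.
\]
This fraction has expectation $\Pr(C_1\cap\dots\cap C_n\neq\emptyset)$ for every $N\ge n$. Apply the reverse Fatou lemma and let $p'\uparrow p(g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
If $np\ge2q$, Chernoff's bound gives $\Lambda\ge np/8$. Otherwise, form $q$ disjoint groups of $\lfloor n/q\rfloor\ge n/(2q)$ trials. Each group contains a success with probability at least $1-e^{-np/(2q)}\ge np/(4q)$. Thus $\Lambda\ge\Pr\{\Bin(n,p)\ge q\}\ge\{np/(4q)\}^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mm}}

The upper bound follows from Theorem~\ref{thm:up} and $L_i\le1$. For the lower bound, we hide the difference between two models in a rare subpopulation. We then add masking studies, which sample that subpopulation more often and are compatible with both models.

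The covariate space contains a point $\circ$ at which $Y=0$ and all bases vanish. Write $\delta_\circ$ for the law of such a participant. Elsewhere, $Y\in\{-1,1\}$. For a measure $F$ of total mass $|F|\le1$ that does not charge $\circ$, put
\[
Q_\epsilon(F)=(1-\epsilon|F|)\delta_\circ+\epsilon F.
\]
The measure $Q_\epsilon(F)^{\otimes n}$ is a polynomial in $\epsilon$. Let $\Rem_k(F)$ be the sum of its terms of degree at least $k$.

Write $\chi(D\mid P)=\int|dD/dP|^2dP$. This quantity is decreasing in $P$, and is subadditive under sums and mixtures of pairs $(D,P)$. For a probability measure $R$, we call $Q_{1/(2n)}(R)$ the \emph{mask} of $R$, and set $\|D\|_R^2=\chi(D\mid Q_{1/(2n)}(R)^{\otimes n})$.

\begin{lemma}\label{lem:dil}
Suppose $n\epsilon\le1/2$ and $F,F'\le4R$. Then $\|\Rem_k(F)\|_R^2\le C(n\epsilon)^{2k}$. If, in addition, $|F|=|F'|$ and $F=F'$ outside a set $E$, then
\[
\|\Rem_k(F)-\Rem_k(F')\|_R^2\le C\,R(E)(n\epsilon)^{2k}.
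\]
\end{lemma}

\begin{proof}
For complex $\zeta$ with $|\zeta|=1/n$,
\[
\chi\big(Q_\zeta(F)\mid Q_{1/(2n)}(R)\big)\le(1+1/n)^3+32/n\le1+39/n,
\]
and $E$ contributes at most $32R(E)/n$ to this integral. Hence $\|Q_\zeta(F)^{\otimes n}\|_R^2\le e^{39}$. In the second case, the two product measures agree on samples that avoid $E$. Summing over the position of a point in $E$ gives $\|Q_\zeta(F)^{\otimes n}-Q_\zeta(F')^{\otimes n}\|_R^2\le CR(E)$. By Cauchy's estimate, the coefficient of $\epsilon^j$ has norm at most $Cn^j$ in the first case and $Cn^j\sqrt{R(E)}$ in the second. Sum over $j\ge k$.
\end{proof}

We use Assouad's lemma in the following form \citep[see][Section 2.7]{tsybakov}. Suppose the data laws are indexed by $\omega\in\{0,1\}^B$, and laws whose indices differ in one coordinate are within total variation distance $1/2$. If nonnegative statistics satisfy $d_{b,0}+d_{b,1}\ge c$ for each $b$, then the average over $\omega$ of $\sum_b\E_\omega d_{b,\omega_b}$ is at least $cB/4$. We also use the bound $\mathrm{TV}(P'^{\otimes m},P^{\otimes m})^2\le m\chi(P'-P\mid P)/2$.

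\paragraph{Step 1: Two simplices.}
Choose distinct nonzero $c_1,\dots,c_K\in[-1/2,1/2]$ with sum zero. For $j=0,\dots,q$, put $\tau_j=j/q$ and $w_j=2^{1-q}\binom qj$, and define $\varphi_j\in[0,1/2]^K$ by
\[
\varphi_j(a)=\frac1{4(1+\tau_jc_a)},\qquad a=1,\dots,K.
\]
The weights $w_j$ sum to one over the $K$ even indices and over the $K$ odd indices. Moreover,
\begin{equation}\label{eq:diff}
\sum_{j=0}^q(-1)^jw_j\,h(\tau_j)=0\quad\text{for every polynomial $h$ of degree less than $q$.}
\end{equation}
Apply \eqref{eq:diff} to $W(\tau)=\prod_a(1+\tau c_a)$ and to each $W(\tau)/(1+\tau c_a)$, noting that $K<q$. The average of the $\varphi_j$ with weights proportional to $w_jW(\tau_j)$ is then the same over even and over odd $j$. Call it $\bar\varphi$. It lies in both convex hulls.

The $2K$ vectors $\varphi_j$ lie in no affine hyperplane of $\R^K$. Indeed, a function $\beta_0+\sum_a\beta_a/(1+\tau c_a)$ with $\beta\ne0$ has at most $K$ zeros. Their covariance matrix is therefore nonsingular, and every proper affine subspace $A\subset\R^K$ satisfies
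\begin{equation}\label{eq:sep}
\sum_{j=0}^qw_j\,\psi\{\operatorname{dist}(\varphi_j,A)\}\ge c_K.
\end{equation}

\paragraph{Step 2: The models.}
Let $B=\lfloor H\rfloor$, and let $\X$ consist of $\circ$ and $B$ blocks $\{(b,a):1\le a\le K\}$. For $\omega\in\{0,1\}^B$, define $g^\omega_k(b,a)=\varphi_{2(k-1)+\omega_b}(a)$. These $2^B$ maps form $\G$.

Let $F_{b,j}$ give probability $(1+\tau_jc_a+y/4)/(2K)$ to $\{X=(b,a),\,Y=y\}$. Its regression function on block $b$ is $\varphi_j$. Let $R_b$ have uniform covariates on block $b$ and regression function $\bar\varphi$. Then $F_{b,j}\le4R_b$.

Under $\mathcal P_\omega$, a study chooses $b$ uniformly. With probability $1/2$ it is the mask of $R_b$. Otherwise it is $Q_\epsilon(F_{b,j})$, where $j\equiv\omega_b\pmod2$ is drawn with probability $w_j$. By Step 1, Assumption~\ref{a:rank} holds with $g^*=g^\omega$ and $\eta=0$.

Let $\mathbb P_\omega$ be the law of one study's data, and suppose $\omega$ and $\omega'$ differ only at $b$. The coefficient of $\epsilon^k$ in $Q_\epsilon(F_{b,j})^{\otimes n}$ is a polynomial of degree at most $k$ in $\tau_j$. By \eqref{eq:diff},
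\[
\mathbb P_{\omega'}-\mathbb P_\omega=\pm\frac1{2B}\sum_j(-1)^jw_j\Rem_q(F_{b,j}).
\]
The mask of $R_b$ has probability $1/(2B)$, so Lemma~\ref{lem:dil} gives $\chi(\mathbb P_{\omega'}-\mathbb P_\omega\mid\mathbb P_\omega)\le C(n\epsilon)^{2q}/B$. If $n<q$, the difference is zero.

Take $\epsilon=1/(2n)$ if $n<q$. Otherwise, take $\epsilon=cn^{-1}\min(1,B/m)^{1/(2q)}$ for a small universal constant $c\le1/2$. In both cases, neighboring laws of the full data are within total variation distance $1/2$.

\paragraph{Step 3: The loss.}
Fix a study $i$. Let $\hat V^\circ$ be the output of the estimator when all participants of this study are replaced by participants at $\circ$. Let $d_{b,s}$ be the part of the sum in \eqref{eq:sep} over $j\equiv s\pmod 2$, where $A$ is the restriction of $\hat V^\circ$ to block $b$.

If $Q_i=Q_\epsilon(F_{b,j})$, then every point of block $b$ has $P_i$-mass at least $\epsilon/(2K)$. In addition, $\hat V=\hat V^\circ$ on an event of probability $(1-\epsilon)^n\ge1/2$ that is independent of the other studies. Hence
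\[
\E_\omega L_i(\hat V)\ge\frac{\epsilon}{8KB}\sum_b\E_\omega d_{b,\omega_b}.
\]
Apply Assouad's lemma and average over $i$ to obtain $\mathcal R_{\rm basis}\ge c_K\epsilon$. This proves the theorem when $n<q$, and also when $H\le Km$.

\paragraph{Step 4: The case $H>Km$.}
Use $B'=\lfloor H/K\rfloor$ blocks of $K$ points. Let all the bases equal one uniformly random sign vector $\omega$ on these points, and let $Y=\omega(X)$. Every study spreads mass $\epsilon=\min\{1,B'/(2mn)\}$ uniformly over the points and puts the rest at $\circ$.

Each block is unobserved with probability at least $1/2$, and its signs are then uniform given the data. The set $\{-1,1\}^K$ lies in no hyperplane, so the block contributes at least $c_K\epsilon/B'$ to the expected loss. Summing over blocks gives $\mathcal R_{\rm basis}\ge c_K\min\{1,H/(mn)\}$, which is the claimed order in this case. \qed

\subsection{Proof of Theorem~\ref{thm:pred}}

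\paragraph{Part (a).}
We use a standard oracle inequality \citep[Theorems 9.4 and 11.4, combined as in the proof of Theorem 11.5]{gyorfi}. Suppose $|Y|\le1$, and let $\mathcal F$ be a union of $M$ classes of $[-1,1]$-valued functions, each with subgraph VC dimension at most $v$. Then least squares on $N$ observations satisfies
\[
\E\int(\hat f-f)^2dP\le2\inf_{h\in\mathcal F}\int(h-f)^2dP+C\,\frac{\log M+v\log(eN)}N.
\]
A clipped affine space of dimension $K-1$ has $v\le K+1$. The predictor that ignores the sources therefore has risk at most $C\{H+K\log(en_0)\}/n_0$.

For the other predictor, we may assume $n_0\ge4K$, since otherwise the bound is trivial. Then $n_*\ge2K-1$. Algorithm~\ref{alg} treats the $m+1$ studies symmetrically, so Assumption~\ref{a:iid} and Theorem~\ref{thm:up} give
\[
\E L_0(\hat V)=\E\,\frac1{m+1}\sum_{i=0}^mL_i(\hat V)\le\frac{C_K}{n_*}\big(\bar H+\bar H^{1/(4K-2)}\big).
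\]
Given $Q_0$, the remaining target participants are independent of $\hat V$. The risk is thus at most $8\E L_0(\hat V)+CK\log(en_0)/n_0$. To conclude, use $1/n_*\le1/n+3/n_0$ and $\bar H^{1/(4K-2)}\le1+\bar H$, and take the better predictor.

\paragraph{Part (b), Step 1: Signal studies.}
In the construction for Theorem~\ref{thm:mm}, each study depends on a single bit, which a large target sample would reveal. Here we hide many bits in the same study.

Put $d=K-2$, $N=\lfloor H\rfloor$ and $a=1/(2K)$. Let $\X$ consist of $\circ$ and the points $x=(z,e)$, where $z\in\{1,\dots,N\}$ is a label and $e$ lies in the unit ball of $\R^d$. Let $\mu$ be the uniform distribution on these pairs.

For $\omega\in\{-1,1\}^N$, let the bases be the inner products of $(e,\omega_z)\in\R^{K-1}$ with the vertices of a centered regular simplex of circumradius $1/\sqrt2$. They are bounded by one. The simplex has inradius at least $a$, so the convex hull of the bases contains the functions $\pm a\omega_z$, and $\theta^\top e$ for all $\|\theta\|\le a$.

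Let $B_{x,y}$ be the law under which $X=x$ and $Y\in\{-1,1\}$ has mean $y$. The \emph{signal studies} are $Q_\epsilon(F_{\omega,\pm})$, where $F_{\omega,\pm}=\int B_{x,\pm a\omega_z}\,d\mu(x)$.

\paragraph{Step 2: Decoy studies.}
A \emph{decoy} is indexed by $\upsilon=(x_1,\dots,x_d,\theta,t)$, where $x_j=(z_j,e_j)$, $\|\theta\|\le a$ and $t\in[0,1/K]^d$. It is the study $Q_\epsilon(F_\upsilon)$ with $F_\upsilon=\sum_jt_jB_{x_j,\theta^\top e_j}$, and it is compatible with every $\omega$. Write $\nu(F)=F-|F|\delta_\circ$. We construct a signed measure $\Xi_\omega$ such that
\begin{equation}\label{eq:match}
\int\nu(F_\upsilon)^{\otimes k}\,d\Xi_\omega(\upsilon)=\frac12\sum_\pm\nu(F_{\omega,\pm})^{\otimes k},\qquad 0\le k\le d.
\end{equation}

Monomials are linearly independent on any cube. Hence there is a finitely supported signed measure $\tau$ on $[0,1/K]^d$ with the following moments up to total degree $d$. A product of $k$ distinct coordinates integrates to $(d-k)!/d!$, and every other monomial integrates to zero. Likewise, there are finitely supported signed measures $\sigma_k$ on $[0,a]$ with $\int s^jd\sigma_k=1\{j=k\}$ for $0\le j,k\le d$.

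Fix linearly independent $e_1,\dots,e_d$. For $I\subset\{1,\dots,d\}$, write $h_I(\theta)=\prod_{j\in I}\theta^\top e_j$. Let $\varrho_\emptyset$ be the point mass at $\theta=0$. For $|I|\ge2$, let $E_I$ be the orthogonal complement of $\{e_j:j\notin I\}$, and let $\vartheta$ be uniform on its unit sphere. Define $\varrho_I$ by
\[
\int h\,d\varrho_I=\frac{\int\E_\vartheta\{h(s\vartheta)\operatorname{sign}h_I(\vartheta)\}\,d\sigma_{|I|}(s)}{\E_\vartheta|h_I(\vartheta)|}.
\]
The integral of $h_{I'}$ vanishes unless $|I'|=|I|$ and $I'\subset I$. Thus $\int h_{I'}d\varrho_I=1\{I'=I\}$.

By Jensen's inequality,
\[
\E_\vartheta|h_I(\vartheta)|\ge\exp\E_\vartheta\log|h_I(\vartheta)|\ge c_K\prod_{j\in I}\|\mathrm{proj}_{E_I}e_j\|.
\]
Under $\mu^{\otimes d}$, and given the $e_j$ with $j\notin I$, these projections are independent and have bounded densities in dimension $|I|\ge2$. Their inverse norms are therefore integrable, and the total variation of $\varrho_I$ has expectation at most $C_K$.

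With sums running over sets $I$ of even size, define
\[
\Xi_\omega=\mu^{\otimes d}(dx)\sum_I\Big(\prod_{j\in I}a\omega_{z_j}\Big)\varrho_I(d\theta)\,\tau(dt),\qquad
\Xi_*=\mu^{\otimes d}(dx)\sum_I|\varrho_I|(d\theta)\,|\tau|(dt).
\]
To verify \eqref{eq:match}, expand the tensor power. Integration over $t$ leaves the average over $k$-tuples of distinct indices. Each remaining term is affine in each $\theta^\top e_j$. Integration over $\theta$ thus replaces these values by $\pm a\omega_{z_j}$, averaged over the common sign. Integration over the independent $x_j$ gives \eqref{eq:match}.

The measure $\Xi_\omega$ has total mass one, and $|\Xi_\omega|\le\Xi_*$. The mass $M$ of $\Xi_*$ lies in $[1,C_K]$. Under $\Xi_*/M$, each label $z_j$ is uniform.

\paragraph{Step 3: The models.}
Put $R_*=\int B_{x,0}\,d\mu$ and $R_\upsilon=d^{-1}\sum_jB_{x_j,0}$, with $R_\upsilon=R_*$ if $d=0$. Then $F_{\omega,\pm}\le2R_*$ and $F_\upsilon\le2R_\upsilon$. The law $\mathcal P_\omega$ has four parts:
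\begin{itemize}
\item each of the two signal studies, with probability $1/(8M)$;
\item the decoys, weighted by the nonnegative measure $(\Xi_*-\Xi_\omega)/(4M)$;
\item the masks of $R_\upsilon$, weighted by $\Xi_*/(4M)$;
\item the mask of $R_*$, with probability $1/2$.
\end{itemize}
These weights sum to one.

Suppose $\omega$ and $\omega'$ differ only at $z$. By \eqref{eq:match}, the terms of degree at most $d$ in $\epsilon$ cancel. Writing $\Rem=\Rem_{d+1}$, we have
\[
4M(\mathbb P_{\omega'}-\mathbb P_\omega)=\frac12\sum_\pm\{\Rem(F_{\omega',\pm})-\Rem(F_{\omega,\pm})\}-\int\Rem(F_\upsilon)\,d(\Xi_{\omega'}-\Xi_\omega).
\]
Compare the first term with the mask of $R_*$, using the second bound of Lemma~\ref{lem:dil} with $R_*(E)=1/N$. Compare the integrand of the second term with the mask of $R_\upsilon$, using the first bound. The measure $|\Xi_{\omega'}-\Xi_\omega|$ is at most $2\Xi_*$ and vanishes unless some $z_j=z$, a set of $\Xi_*$-mass at most $Md/N$. Subadditivity of $\chi$ gives
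\[
\chi(\mathbb P_{\omega'}-\mathbb P_\omega\mid\mathbb P_\omega)\le C_K(n\epsilon)^{2K-2}/N.
\]
If $n\le d$, the difference is zero.

Condition on the target being $Q_\epsilon(F_{\omega,+})$, which has probability $1/(8M)$. The laws of the target sample under $\omega$ and $\omega'$ are then within total variation distance $n_0\epsilon/N$. The loss is at least $(\epsilon/N)\sum_zd_{z,\omega_z}$, where $d_{z,s}$ is the average of $\{\hat f(z,e)-as\}^2$ over $e$, and $d_{z,1}+d_{z,-1}\ge2a^2$. Assouad's lemma gives $\mathcal R_{\rm pred}\ge c_K\epsilon$ for
\[
\epsilon=c_K\min\Big\{\frac N{n_0},\ \frac1n\min(1,N/m)^{1/(2K-2)}\Big\}.
\]
When $n\le K-2$, it gives the same conclusion for $\epsilon=c_K\min(1,N/n_0)$. This proves the last statement of the theorem.

\paragraph{Step 4: The remaining terms.}
First, let every study equal $Q_\epsilon(F_{\omega,+})$, with $\epsilon\le1$. Neighboring data laws are within total variation distance $(mn+n_0)\epsilon/N$. Hence $\mathcal R_{\rm pred}\ge c_K\min\{1,H/(mn+n_0)\}$.

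Second, suppose $H\ge m$, and form $m$ disjoint groups of $\lfloor N/m\rfloor$ labels. Let each study be $\delta_\circ$ with probability $1/2$. Otherwise, let it be the same signal study with its label drawn from one uniformly chosen group. With probability at least $1/4$, the target chooses a group that no source has chosen. On that event, the preceding argument applies with no source data, and yields $c_K\min\{1,H/(mn_0)\}$.

Third, let $Y\in\{-1,1\}$, and let each study's function be the constant $\pm1/(4\sqrt{n_0})$, with independent fair signs. A two-point argument gives $c_K/n_0$.

Since $(H/m)^{1/(2K-2)}\le H/m$ when $H\ge m$, the largest of these three bounds and that of Step 3 is at least $c_K\rho(2K-2)$. \qed

\subsection{Proof of Theorem~\ref{thm:dp}}

Changing one participant changes one group average by at most $2\sqrt D(1+\sqrt D)/n'\le4D/n'$ in entrywise $\ell_1$ norm. Privacy follows from the Laplace mechanism \citep{dwork}.

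Let $Z_i=\E(\hat Z_i\mid Q_i)=\Sigma_i(-\beta_i,I)$. Expand a minor of $\hat Z_i$ multilinearly in its columns. A term containing a noise column has mean zero. A term using one participant twice vanishes, because two of its columns are parallel. The remaining terms have independent columns. Hence
\[
\E(\wedge^K\hat Z_i\mid Q_i)=\kappa\wedge^KZ_i,\qquad\kappa=\prod_{j=0}^{K-1}(1-j/n')\ge K!/K^K.
\]
Let $\hat M$ be the analyst's symmetric matrix divided by $m\kappa^2$. It is an average of independent matrices with mean $M=\E(\wedge^KZ_i)^\top(\wedge^KZ_i)$. We have $\|\wedge^KZ\|_F\le\|Z\|_F^K$, and $\|\hat Z_i\|_F$ is at most $\sqrt2$ plus the Frobenius norm of the noise. Therefore,
\begin{equation}\label{eq:var}
\E\|\hat M-M\|_F^2\le\frac{C_K}m\Big(1+\frac{D^2}{n\alpha}\Big)^{4K}.
\end{equation}

Let $y_1,\dots,y_{D+1}$ be orthonormal eigenvectors of the matrix defining $\gamma$, in decreasing order of eigenvalue. The first $K$ span the range of $\Pi^*$. Put $\Omega^*=y_1\wedge\dots\wedge y_K$. The vector $b_i$ lies in this range and satisfies $Z_ib_i=0$, so $M\Omega^*=0$.

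On $b_i^\perp$, all singular values of $Z_i$ are at least $\lambda_{\min}(\Sigma_i)$. Thus $\|(\wedge^KZ_i)\Omega\|^2\ge\lambda_{\min}(\Sigma_i)^{2K}\|b_i\wedge\Omega\|^2$. Taking expectations and expanding a unit vector $\Omega$ in wedge products of the $y_j$, we find
\[
\Omega^\top M\Omega\ge\gamma\sum_{k=1}^K\|y_k\wedge\Omega\|^2\ge\gamma\big(1-\langle\Omega,\Omega^*\rangle^2\big).
\]
Put $s^2=1-\langle\hat\Omega,\Omega^*\rangle^2$. The nonzero eigenvalues of $\Delta=\hat\Omega\hat\Omega^\top-\Omega^*\Omega^{*\top}$ are $\pm s$. Since $\operatorname{tr}(\hat M\Delta)\le0$,
\[
\gamma s^2\le\operatorname{tr}\{(M-\hat M)\Delta\}\le2s\|\hat M-M\|_{\rm op}.
\]

For unit $y$, the map $\Omega\mapsto\|y\wedge\Omega\|^2$ is the quadratic form of an orthogonal projection. Its values at $\hat\Omega$ and $\Omega^*$ thus differ by at most $s$. Also, $\|y\|^2-\|y\wedge\Omega^*\|^2=y^\top\Pi^*y$. The form defining $\hat\Pi$ is therefore within $s$ of $\Pi^*$ in operator norm, and by Weyl's inequality it is within $s$ of $\hat\Pi$. Hence $\|\hat\Pi-\Pi^*\|_{\rm op}\le2s\le4\|\hat M-M\|_{\rm op}/\gamma$, and \eqref{eq:var} completes the proof. \qed

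\end{document}
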